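# Two-Dimensional Bin Packing within 1 + ln(9/7), up to a Polylogarithmic Additive Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider orthogonal packing of rectangles into the fewest unit squares, with and without 90-degree rotations. For every fixed $\epsilon>0$ we give a randomized polynomial-time algorithm whose expected number of bins is at most $(1+\ln(9/7)+\epsilon)\mathrm{Opt}+(\log N)^{O_\epsilon(1)}$, where $N$ bounds the denominators of the side lengths. The factor $1+\ln(9/7)<1.2514$ improves on the factor $1+\ln(3/2)\approx1.405$ of Bansal and Khan, at the price of an additive term that depends on $N$. The main step is a structural theorem for fractional packings of large items. Apart from one pinwheel pattern, which we sample separately, every bin can be rounded after dropping each of its items with probability at most $2/9$.

**Keywords:** Rectangle Packing, Bin Packing, Approximation Algorithms, Configuration LP, Randomized Rounding.

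## 1 Introduction

In two-dimensional bin packing we must place a set $I$ of $n$ rectangles into as few unit squares as possible, without overlap and with sides parallel to the axes. In one version the orientation of each item is fixed. In the other, items may be turned by 90 degrees.

It is NP-hard to decide whether two bins suffice, so one looks for guarantees of the form $\rho\cdot\mathrm{Opt}$ plus an additive term. When that term is $o(\mathrm{Opt})$, the factor $\rho$ is an *asymptotic approximation ratio*.

**Related previous work.** Fernandez de la Vega and Lueker [10] introduced linear grouping and obtained asymptotic ratio $1+\epsilon$ in one dimension. This is impossible in two dimensions unless P = NP [3]. There the ratio was lowered from 2.125 [8] to $2+\epsilon$ [13], and then to about 1.691 [6]. Bansal, Caprara and Sviridenko [2] reached about 1.52 with their *Round-and-Approx* (R&A) framework, which samples bins from the configuration LP before running another algorithm. Jansen and Prädel [11] obtained $3/2+\epsilon$ by rounding the items to a constant number of types.

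Bansal and Khan [5] combined the last two results to get $1+\ln(3/2)+\epsilon$, which a December 2026 paper [12] still lists as the best known ratio. They also record that rounding to a constant number of types must lose a factor of $4/3$. The example is the *pinwheel*: four items in the corners of the bin, every two neighbors spanning it exactly. Even a rounding that met this bound would give only $1+\ln(4/3)\approx1.288$ through R&A.

**Our Results.** We go below this value. Throughout, every side length is a fraction with denominator at most $N$, where $N\ge4$.

**THEOREM 1.1.** *For every $\epsilon>0$ there are a constant $c$ and a randomized algorithm, running in time polynomial in $n$ and $\log N$, that packs $I$ into an expected number of at most*
$$\bigl(1+\ln\tfrac97+\epsilon\bigr)\,\mathrm{Opt}(I)+(\log N)^c$$
*bins. This holds with and without rotations.*

The additive term is polynomial in the bit length of a single number and does not depend on $n$. It is of lower order whenever $\log N\le\mathrm{Opt}^{o(1)}$. For numbers of unrestricted precision, Theorem 1.1 does not improve the asymptotic ratio in the strict sense. The dependence on $N$ can, however, be moved into the running time.

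**COROLLARY 1.2.** *The expected number of bins can be made at most $(1+\ln\frac97+\epsilon)\mathrm{Opt}(I)+O_\epsilon(1)$ in time $n^{O_\epsilon(1)}2^{(\log N)^{O_\epsilon(1)}}$. This is quasi-polynomial if the side lengths have polylogarithmically many bits.*

The proof starts from a simple observation. Once the height of an item is rounded up, linear grouping lets us round its width *down*. The space gained pays for rounding up the widths of other items in its row. These can then be made lower, and so on. The process stalls only on certain cyclic patterns, and four disjoint sets of items each break all of them. We show that four can be raised, fractionally, to $9/2$, unless the bin is a pinwheel. Pinwheels have only four critical items, so they can be sampled without collisions.

We borrow the sampling phase from [2] and the shifting argument from [10]. The reduction to large items follows [1, 13, 14]. We describe packings by two partial orders, as do Murata et al. [16]. Special configurations have been handled by matchings in vector packing [4, 15], and our rule for selecting pinwheels is a simple form of contention resolution [7].

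**Organization.** Section 2 contains preliminaries. Section 3 states the structural theorem and derives Theorem 1.1 from it. Section 4 develops the geometric tools, and Section 5 proves the structural theorem. The reduction to large items is proved in the Appendix.

## 2 Preliminaries

Constants may depend on $\epsilon$, except those hidden in $O(\epsilon)$.

### 2.1 Reduction to large items

**LEMMA 2.1.** *In polynomial time one can compute a number $\eta=\Omega_\epsilon(1)$, with $1/\eta$ an integer, and an instance $J$ with the following properties.*

1. *Every side in $J$ is at least $\eta$, and equals either $\eta$ or a side in $I$.*
2. $\mathrm{Opt}(J)\le(1+O(\epsilon))\mathrm{Opt}(I)+O(1)$.
3. *Any packing of $J$ can be turned in polynomial time into a packing of $I$ with $O(\epsilon)\mathrm{Opt}(I)+O(1)$ more bins.*

From now on we pack $J$ and assume $N\ge1/\eta$. A bin holds at most $k=1/\eta^2$ items.

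### 2.2 Configuration LP

A *configuration* is a subset of $J$ that fits in one bin. We enumerate all configurations and find a basic optimal solution of
$$\min\Bigl\{\sum_Cx_C:\ \sum_{C\ni i}x_C=1\ \ (i\in J),\quad x\ge0\Bigr\}.$$
Its value $m$ is at most $\mathrm{Opt}(J)$, and its support has size at most $|J|\le km$. We consider only configurations in the support, and call $x_C$ the *weight* of $C$.

For each $C$ we fix, by brute force, a packing whose coordinates are sums of side lengths. Widths and heights of items of $C$ refer to this packing. Rotations therefore need no further attention.

## 3 R&A with Slots

### 3.1 Slots

Let $K=100k/\eta$, let $D$ be the constant of Theorem 3.1 below, and let $\zeta=\epsilon/(2kD)$.

The *lines* of a configuration are those through the sides of its items and through the walls of the bin. A *distance* is the distance between two parallel lines, which may be equal. Number the items of each configuration, and group the configurations by their number of items and the order of their lines. Within a group, each distance $s$ is a function $s(C)$.

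Two numbers are *similar* if both are zero or both lie in one interval $[(1+1/K)^j,(1+1/K)^{j+1})$, $j\in\mathbb Z$. We define partitions $\mathcal P_0,\dots,\mathcal P_D$ of the configurations, and numbers $\Delta_s^d(C)$.

- Put $\Delta_s^0(C)=s(C)$. Obtain $\mathcal P_0$ by splitting the groups according to the similarity classes of all the $\Delta_s^0$.
- Let $d\ge1$ and $\Pi\in\mathcal P_{d-1}$. For each $s$, choose at most $1/\zeta+1$ *quantiles* among the values of $s$ on $\Pi$, including the least value. Choose them so that the configurations strictly between two consecutive quantiles, or above the last, have weight at most $\zeta x(\Pi)$.
- For $C\in\Pi$, let $q$ be the largest quantile not exceeding $s(C)$, and put $\Delta_s^d(C)=s(C)-q$. Obtain $\mathcal P_d$ by splitting $\Pi$ according to $q$ and the similarity class of $\Delta_s^d$, for all $s$.

A nonzero $\Delta_s^d(C)$ is at least $N^{-O(k)}$, so there are $(\log N)^{O(1)}$ parts. On the part of $\mathcal P_d$ that contains $C$, the distance $s$ varies by at most $\Delta_s^d(C)/K$. Hence
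$$\Delta_s^{d+1}\le\Delta_s^d/K\qquad\text{and}\qquad\Delta_s^{d+1}\le\max\{\Delta_{s'}^d,\Delta_{s''}^d\},\tag{3.1}$$
where $s,s',s''$ are the three distances among any three parallel lines.

Consider an item of $C$ with width $w$ and height $h$, and a depth $1\le d\le D$. Let $\Pi\in\mathcal P_{d-1}$ contain $C$. The item's *narrow slot of depth $d$* is a rectangle of width $w-\Delta_w^d(C)$, whose height is the maximum of $h$ over $\Pi$. This height is at most $h+\Delta_h^{d-1}(C)/K$. The *flat slot of depth $d$* is defined with the axes exchanged. The set $\mathcal T$ of all slot shapes has size $(\log N)^{O(1)}$.

A set $S\subseteq C$ is *removable* if each item of $C\setminus S$ can be replaced by one of its slots so that these slots fit in one bin. Our structural theorem is the following.

**THEOREM 3.1.** *If $D$ is large enough in terms of $k$, then every configuration $C$ satisfies one of the following.*

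*(a) Some random removable set contains each item with probability at most $2/9$.*

*(b) There are four distinct items $z_1,\dots,z_4$ such that each set $\{z_j\}$ is removable.*

An item need not fit in its own slot, but it can almost always use another one.

**LEMMA 3.2.** *Suppose that each item of each configuration $C$ spreads a weight of at most $x_C$ over its slots. Treat these weights both as demands of the items and as capacities of the slots. Then all but $\epsilon m$ of the demand can be assigned fractionally to slots in which the items fit.*

*Proof.* Fix a depth $d$, a part $\Pi\in\mathcal P_{d-1}$ and an item number, and consider the narrow slots. Their common height suffices for all the items concerned. An item whose width is a quantile uses its own slot.

Sort the other items by width, and group them by the quantile just below their width. Each group has weight at most $\zeta x(\Pi)$, and its items fit in the slots of all later groups. Shifting along this order by weight $\zeta x(\Pi)$ assigns all but $\zeta x(\Pi)$ of the demand. Flat slots are symmetric, so the total loss is at most $2kD\zeta m=\epsilon m$. ∎

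### 3.2 The algorithm

Call $C$ a *pinwheel*, with *corners* $z_1,\dots,z_4$, if (b) holds. Otherwise call it *ordinary*. Its removable sets, their slot packings and the distribution in (a) are found by brute force and an LP of constant size. Put $t=\ln(9/7)$ and $\beta=1-3t<0.247$.

1. Select each ordinary $C$ independently with probability $1-e^{-tx_C}$, and open a bin for its items.
2. Give each pinwheel $C$ an independent exponential clock of rate $x_C$. Call $C$ *eligible* if none of its corners was packed in step 1 and its clock is the earliest among the pinwheels sharing a corner with it. Accept an eligible $C$ with probability $\beta x_C/\Pr[C\text{ is eligible}]$, and pack its four corners in one bin.
3. For each ordinary $C$, spread weight $x_C$ over its slot packings according to (a). For each pinwheel $C$, give weight $tx_C$ to each of the four slot packings in (b). Add up the weights of packings with the same multiset of shapes, round each total up, and open that many bins of slots.
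4. Compute a maximum matching of the unpacked items to slots in which they fit. Give each unmatched item its own bin.

We treat the probabilities as exact. Approximating them to polynomial precision changes the expected cost by $O(1)$.

*Proof of Theorem 1.1.* For an item $i$, let $o_i$ be the weight of the ordinary configurations containing it. Let $c_i$ and $r_i$ be the weights of the pinwheels containing it as a corner and as a non-corner. Then $o_i+c_i+r_i=1$.

We first check that step 2 is well defined. Let $\sigma$ be the sum of $c_i$ over the corners of a pinwheel $C$. The probability that $C$ is eligible is an explicit function of $x$, and it is at least
$$\frac{x_C}{\sigma}\,e^{-t(4-\sigma)}\ \ge\ x_C\cdot e\,t\,(7/9)^4\ >\ 0.249\,x_C\ >\ \beta x_C.$$
Here we used $e^{t\sigma}/\sigma\ge et$.

Accepted pinwheels have disjoint corners, and these corners avoid the items packed in step 1. By convexity, item $i$ is therefore still unpacked after step 2 with probability
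$$e^{-to_i}-\beta c_i\ \le\ 1-\tfrac29o_i-\beta c_i\ =\ \tfrac79o_i+3t\,c_i+r_i\ =:\ a_i.$$

In step 3, an item of an ordinary $C$ has slots of weight at least $\frac79x_C$. A corner of a pinwheel has slots of weight $3tx_C$, and any other item of a pinwheel has slots of weight $4tx_C>x_C$. Discard the surplus and apply Lemma 3.2. This gives amounts $y_{i\tau}$ of item $i$ assigned to shape $\tau$ that respect the numbers of slots. They satisfy $\sum_\tau y_{i\tau}\le a_i$, with total deficit at most $\epsilon m$.

Now assign a fraction $y_{i\tau}/a_i$ of each unpacked item $i$ to shape $\tau$. The expected unassigned amount is at most $\epsilon m$. The expected load of each shape is at most its number of slots.

The random choices consist of at most $km$ independent variables, one for each configuration. Changing one of them changes the status of $O(k)$ items, because each item is a corner of at most one pinwheel that wins its clock comparison. By the Efron–Stein inequality [17], each load has variance $O(k^3m)$. The expected total overload is thus
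$$O\bigl(|\mathcal T|\sqrt{k^3m}\bigr)\le\epsilon m+O(k^3|\mathcal T|^2/\epsilon).$$
The bipartite matching polytope is integral, so step 4 opens $2\epsilon m+(\log N)^{O(1)}$ bins in expectation.

In steps 1–3, an ordinary configuration costs at most $(t+1)x_C$ bins in expectation. A pinwheel costs $(\beta+4t)x_C=(1+t)x_C$. Rounding up in step 3 adds at most $(|\mathcal T|+1)^k$ bins. Apply Lemma 2.1 and rescale $\epsilon$. ∎

*Proof of Corollary 1.2.* If the additive term is at most $\epsilon m$, run the algorithm above. Otherwise $|J|\le km=(\log N)^{O(1)}$, and we pack $J$ optimally by dynamic programming over its subsets. ∎

## 4 Levels, Rows and Cores

Fix a configuration $C$. Definitions given for one axis apply equally to the other.

### 4.1 Levels

Let $\lambda=2k+2$. By Ramsey's theorem, if $D$ is large enough, there are depths $1\le d_0<\dots<d_\lambda\le D$ with the following property. Write $\Delta_s(p)=\Delta_s^{d_p}(C)$. For all distances $s,s'$ along one axis:

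- the truth of $\Delta_s(q)\le\Delta_{s'}(p)$ is the same for all $p<q$;
- the truth of $s<\Delta_{s'}(p)$ is the same for all $p$.

Write $s\preceq s'$ if the first inequality holds. This relation is transitive. It is also total, since the sequences $\Delta_s(p)$ are nonincreasing. Number its equivalence classes $0,1,2,\dots$ in increasing order, and call them *levels*. Level 0 consists of the distances whose sequence $\Delta_s(p)$ is identically zero.

Let $\gamma_\ell(p)$ be the maximum of $\Delta_s(p)$ over distances of level at most $\ell$. Then $\gamma_\ell(0)\le1/K$ and $\gamma_\ell(p+1)\le\gamma_\ell(p)/K$. Moreover,
$$\begin{aligned}\gamma_\ell(p+1)\le\Delta_s(p)\le\gamma_\ell(p)&\quad\text{if $s$ has level $\ell$ and $p<\lambda$},\\ \Delta_s(p)<\gamma_\ell(\lambda)&\quad\text{if $s$ has level less than $\ell$}.\end{aligned}\tag{4.1}$$

A distance $s$ is *negligible at $\ell$* if $s<\gamma_\ell(\lambda)$. Its level is then less than $\ell$, because $s\ge\Delta_s(0)$. A distance that is not negligible at $\ell$ is at least $\gamma_\ell(0)$.

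The *level of a vertical line* is that of its distance from the left wall. Both walls have level 0. By (3.1), among three parallel lines no distance has a higher level than both others. In particular:

(∗) If two lines have different levels, then their distance has the higher of the two levels. Otherwise their distance has at most their common level.

Call two parallel lines *equivalent* if they coincide, or if their distance is negligible at the level of one of them. By (∗), they then have the same level $\ell$. The relation is transitive because $2\gamma_\ell(\lambda)\le\gamma_\ell(0)$, and its classes are intervals in the order of the lines. A class of level $\ell>0$ has diameter less than $\gamma_\ell(\lambda)$. A class of level 0 has diameter 0.

Move every line onto a fixed member of its class, along both axes. This gives the *collapsed packing*, in which all sides are at least $\eta/2$. The level of an item's width or height always refers to the original packing.

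### 4.2 Rows and columns

In the collapsed packing, a *segment* is a connected component of the union of all horizontal sides of items. An *object* is an item or a segment. Two objects *overlap* if their open $x$-projections intersect.

Direct each overlapping pair from the lower object to the upper one. Say that one object is *below* another if a directed path leads from the first to the second. If neither of two items is below the other, their $x$-projections are disjoint, and we say that one is *left of* the other.

The relation "left of" is transitive. Suppose that $i$ is left of $j$, that $j$ is left of $l$, and that a directed path joins $i$ and $l$. Some object on the path equals or overlaps $j$. This puts $j$ above or below one of $i,l$, a contradiction.

We thus have two partial orders, and each pair of items is comparable in exactly one. A *row* is a chain for "left of", and a *column* is a chain for "below". Suppose the items are given new sizes such that every row has total width at most 1 and every column has total height at most 1. Then they fit in a bin: take as coordinates the lengths of the longest preceding chains.

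The *level* of a row is the highest level of a vertical side of its items. Its *gaps* are the distances in the collapsed packing between consecutive items, and between its end items and the walls. The row is *tight* if all its gaps are negligible at its level. A tight row is a maximal row, since no item fits in a gap. Its *leaders* are the items whose width has the level of the row, and we say that they *lead* it.

By (∗), the two lines bounding a gap of a tight row either both have the level of the row or both have lower levels. The walls have lower level. Hence leaders exist, and:

- the first leader has a right side of the row's level and a left side of lower level;
- the last leader has a left side of the row's level and a right side of lower level.

Let $L$ and $R$ be the sets of first and last leaders of tight rows. They are disjoint by the above. Define $B$ and $T$ likewise for columns, read from bottom to top. The four *classes* are $BL=B\cap L$, $BR=B\cap R$, $TL=T\cap L$ and $TR=T\cap R$. Let $U$ be their union, and let $O=C\setminus U$.

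We will use two consequences of these definitions.

**Pairs.** In a tight row contained in $U$, the leaders come in consecutive pairs, an item of $L$ followed by an item of $R$. This holds because the two vertical sides of an item of $U$ have different levels.

**Splicing.** If two tight rows share a leader, then following one up to that leader and the other afterwards gives a tight row.

A tight row or column with exactly two items is a *row bar* or *column bar*. The two facing sides in a bar are equivalent, so they coincide in the collapsed packing.

**LEMMA 4.1.** *A column bar meets every maximal row, and a row bar meets every maximal column.*

*Proof.* Let $(i,j)$ be a column bar. A path from $i$ to $j$ has at most one intermediate object, which is a segment. So the top of $i$ and the bottom of $j$ lie in one segment. Every item above $i$ is above this segment, and every item below $j$ is below it. A maximal row avoiding $i$ and $j$ would contain an item above $i$ and an item below $j$, which is impossible.

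Let $(i,j)$ be a row bar. A maximal column avoiding it contains an item right of $i$ and an item left of $j$. A directed path joins these two items. Some object on the path crosses the common line of $i$ and $j$, so it is above both or below both. Then one end of the path is also above both or below both, a contradiction. ∎

From now on we use only Lemma 4.1 and the fact that the two orders agree with the collapsed packing. Every statement may therefore be reflected or transposed.

### 4.3 Cores

Let $S\subseteq C$ and $Z\subseteq C\setminus S$. A *$Z$-row* is a tight row that avoids $S$ and has all its leaders in $Z$. A nonempty $Z$ is a *core for $S$* if each of its items leads both a $Z$-row and a $Z$-column.

**LEMMA 4.2.** *If there is no core for $S$, then $S$ is removable.*

*Proof.* Start with $Z=C\setminus S$ and delete items one at a time. At step $j$, some item of $Z$ leads no $Z$-row or leads no $Z$-column. Give it a slot of depth $d_{2j}$, flat in the first case and narrow otherwise, and delete it.

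Consider a row of level $\ell$ in $C\setminus S$, and write $\gamma=\gamma_\ell$. Undoing the collapse adds at most $2k\gamma(\lambda)$ to its width. The item deleted at step $j$ is widened by at most $\Delta_w(2j-1)/K$, where $w$ is its width. If the row is not tight, it has a gap of at least $\gamma(0)$, which absorbs all these increases.

If the row is tight, let $j$ be the first step at which one of its leaders is deleted. The row was a $Z$-row at that step, so this leader received a narrow slot. By (4.1), it became narrower by at least $\gamma(2j+1)$. Every other item of the row is a later leader or has a width of lower level, so it is widened by at most $\gamma(2j+1)/K$. The increases total at most $3k\gamma(2j+1)/K$, so the row fits. Columns are symmetric. ∎

In particular, bars are removable, by Lemma 4.1.

**LEMMA 4.3.** *Every core $Z$ has a $Z$-row $P$ such that no item of $Z$ is below an item of $P$. All leaders of $P$ lie in $B$. Consequently, every core meets every class, and every class is removable.*

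*Proof.* Process the items of $Z$ in nondecreasing order of the level of their width. We maintain a $Z$-row $P$, of level at most the current one, such that no processed item is below an item of $P$. Start with a $Z$-row led by the first item.

Suppose that the next item $i$ is below an item of $P$. Let $P'$ be a $Z$-row led by $i$, and let $\ell$ be its level. Let $P^-$ and $P^+$ be the sets of minimal and maximal items of $P\cup P'$ in the order "below". Both are rows. Each item of $P\cup P'$ lies in one of them, and each item of $P\cap P'$ lies in both.

The total gap of $P^-$ is therefore at most the sum of the total gaps of $P$ and $P'$, which is less than $\gamma_\ell(0)$. Since $i\in P^-$, the row $P^-$ has level $\ell$ and is tight. Its leaders are leaders of $P$ or $P'$, so it is a $Z$-row. As $P$ is maximal, each item of $P^-$ is in $P$ or below an item of $P$. Replacing $P$ by $P^-$ thus maintains the invariant.

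At the end, each leader of $P$ leads a $Z$-column. It must be the first leader of that column, so it lies in $B$. The first and last leaders of $P$ then lie in $BL$ and $BR$. Reflection handles $TL$ and $TR$, and Lemma 4.2 gives removability. ∎

### 4.4 Low rows

If there is no tight row or no tight column, then the empty set is removable and Theorem 3.1(a) holds. So assume that both exist.

Let $\theta$ be the least level of a tight row. Tight rows of level $\theta$ are *low*, and items whose width has level $\theta$ are *row-low*. Low columns and column-low items are defined likewise. Every item of $L\cup R$ has a width of level at least $\theta$. Hence the non-leaders of a low row lie outside $L\cup R$, and so in $O$.

Take a low row with as few leaders as possible. By splicing, its only items in $L\cup R$ are its first and last leaders. We call a low row with this property *simple*.

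For an item $u$, let $O_h(u)$ be the set of items of $O$ that are left or right of $u$. Let $O_v(u)$ be the set of those above or below $u$.

**LEMMA 4.4.** *If $P$ is a low row and $u\in P$, then $P\cup O_h(u)$ is removable.*

*Proof.* Write $\gamma=\gamma_\theta$. Give each remaining item its narrow slot of depth $d_1$, centered in the item's original $x$-range. Items of $U$ become narrower by at least $\gamma(2)$, and heights grow by at most $1/K$. Stack the slots, keeping the original vertical order of every pair whose $x$-ranges intersect.

Consider a sequence of remaining items, going upwards in the original packing, in which consecutive slots have intersecting $x$-ranges. It suffices to show that these items leave height at least $k/K$ unused.

Each remaining item is either above some item of $P$ or below some item of $P$, and not both. If the sequence starts above $P$ or ends below $P$, it leaves height at least $\eta/2-2/K\ge k/K$. Otherwise it has consecutive items $j$ below $P$ and $i$ above $P$. We find an item of $P$ that is above $j$ and below $i$, which gives the same bound.

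If $i,j\in O$, then $u$ is such an item. Otherwise one of the two became narrower by at least $\gamma(2)$. Their original $x$-ranges then share an interval of length at least $\gamma(2)/2\ge50k\gamma(\lambda)$. In the original packing, the gaps of $P$ total at most $3(k+1)\gamma(\lambda)$. So some item of $P$ meets this interval in length greater than $\gamma(\lambda)$. Its sides have level at most $\theta$, so it still overlaps both $i$ and $j$ after the collapse. ∎

A row bar is *aligned* if both its items are in $B$ or both are in $T$. A column bar is aligned if both its items are in $L$ or both are in $R$.

**LEMMA 4.5.** *Let $u$ be a row-low item of a class $X$.*

*(i) Suppose that $u\in L$ and that some item is left of $u$. Then $X\setminus\{u\}$, together with the items of $O$ left of $u$, is removable. The reflected statement holds for $u\in R$.*

*(ii) Every core for $(X\setminus\{u\})\cup O_h(u)$ contains an aligned low row bar through $u$.*

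*Proof.* We may assume $X=BL$. Suppose there is a core, and take its row $P$ from Lemma 4.3. The first leader of $P$ is in $BL$, so it is $u$, and $P$ is low.

In (i), the maximal row $P$ contains an item left of $u$. This item is a non-leader, so it is in $O$, a contradiction.

In (ii), $P$ avoids $O$, so it lies in $U$ and consists of leaders. These form pairs, they all lie in $B$, and only $u$ lies in $L$. Hence $P$ is an aligned bar. ∎

## 5 Proof of the Structural Theorem

The rows of $C$ are of exactly one of three types, and so are its columns.

- **Type I.** There is an aligned low bar.
- **Type II.** There is no aligned low bar, but some low row is contained in $U$.
- **Type III.** Every low row meets $O$.

Theorem 3.1 follows from the next two lemmas.

**LEMMA 5.1.** *If rows and columns both have type I, then there are five disjoint removable sets, or Theorem 3.1(b) holds.*

*Proof.* By Lemma 4.1, an aligned row bar and an aligned column bar share an item $z_1$. After reflection, they are $(z_1,z_2)$ and $(z_1,z_3)$, with $z_1\in BL$, $z_2\in BR$ and $z_3\in TL$. Every tight column contains $z_1$ or $z_2$, and every tight row contains $z_1$ or $z_3$. Every item other than $z_1$ belongs to the set $H$ of items right of $z_1$ or to the set $V$ of items above it.

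*Suppose first that $z_3$ is in no aligned row bar.* Let $\Phi$ consist of the items of $U$ whose width has a lower level than that of $z_3$. A tight row led by an item of $\Phi$ avoids $z_3$, so it contains $z_1$. Thus $\Phi\subseteq H\cup\{z_1\}$, and the following sets are disjoint:
$$\begin{aligned}
S_1&=(BL\setminus\Phi)\cup\{z_1\},\\
S_2&=(BR\cap V)\cup\{z_2\},\\
S_3&=\bigl((BL\cap\Phi)\cup((BR\cap H)\setminus\Phi)\cup\{z_3\}\bigr)\setminus\{z_1,z_2\},\\
S_4&=(TL\cap\Phi)\cup(TR\setminus\Phi),\\
S_5&=\bigl(O\cup(TL\setminus\Phi)\cup(R\cap\Phi)\bigr)\setminus\{z_2,z_3\}.
\end{aligned}$$
We show that none of them has a core $Z$. Note that the first and last leaders of a row given by Lemma 4.3, or by its reflection, are both in $\Phi$ or both outside it.

*The set $S_1$.* A $Z$-row with all leaders in $B$ has its first leader in $\Phi$. So it contains $z_1$, a contradiction.

*The set $S_2$.* All $Z$-columns contain $z_1$, so $Z\subseteq V\cup\{z_1\}$. Then $Z$ misses $BR$, contrary to Lemma 4.3.

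*The set $S_3$.* All $Z$-rows contain $z_1$, so $Z\subseteq H\cup\{z_1\}$. We have $z_1\notin Z$, since a $Z$-column led by $z_1$ would have another leader in $V$. We have $z_2\notin Z$, since its $Z$-row would be the bar, which $z_1$ also leads. A $Z$-row with all leaders in $B$ now has its first or last leader in $S_3$, a contradiction.

*The set $S_4$.* A $Z$-row with all leaders in $T$ has its first or last leader in $S_4$, a contradiction.

*The set $S_5$.* Take a $Z$-row $P$ with no item of $Z$ above any of its items. Its leaders lie in $T$, and $P\subseteq U$. Its last leader is not in $\Phi$, so its only leader in $L$ is $z_3$. Its leaders are therefore $z_3$ and the next item, and its other items lie in $\Phi$.

No item of $H\cup\{z_1\}$ is left of $z_3$, so $P$ begins with $z_3$. By assumption $P$ is not a bar, so it ends with an item of $\Phi$. Nothing is right of this item, so it lies in $R$. Since $P$ avoids $S_5$, this item is $z_2$.

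Thus $z_3$ is left of $z_2$. A $Z$-column led by $z_3$ must then be the bar $(z_1,z_3)$, so $z_1\in Z$. The widths of $z_1$ and $z_2$ have the same level, and $z_2\in\Phi$. The last leader of a $Z$-row led by $z_1$ is therefore in $R\cap\Phi$, and so equals $z_2$. Hence $z_2\in Z$. As $z_2\in B$, its $Z$-column has a leader above it. This contradicts the choice of $P$.

This gives five disjoint removable sets. The transposed argument applies if $z_2$ is in no aligned column bar.

*Otherwise* there are an aligned row bar $(z_3,z_4)$ and an aligned column bar $(z_2,z_4')$, with $z_4,z_4'\in TR$. They meet by Lemma 4.1, so $z_4=z_4'$. The four items form a pinwheel. By symmetry, it suffices to show that $\{z_2\}$ is removable.

Suppose that a core for $\{z_2\}$ contains an item $i$ other than these four. By Lemma 4.1, its $Z$-column contains $z_1$ and its $Z$-row contains $z_4$. The row cannot also contain $z_1$, so it contains $z_3$. But the column contains $z_3$ or $z_4$, and no item shares both a row and a column with $i$. Hence a core lies within $\{z_1,z_3,z_4\}$. It then misses $BR$, which is impossible. ∎

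Five disjoint removable sets clearly give Theorem 3.1(a).

**LEMMA 5.2.** *If rows and columns do not both have type I, then Theorem 3.1(a) holds.*

*Proof.* Let $v\ge0$ be weights on the items such that $v(S)\ge1$ for every removable $S$. By LP duality it suffices to prove $v(C)\ge9/2$.

For each class $X$, put $e_X=v(X)-1\ge0$. Let
$$e=v(C)-4=v(O)+\sum_Xe_X.$$
We must show that $e\ge1/2$. If $u\in X$, $O'\subseteq O$, and $(X\setminus\{u\})\cup O'$ is removable, then
$$v(u)\le v(O')+e_X\le e.\tag{5.1}$$
For a low row $P$ and $u\in P\cap U$, Lemma 4.4 gives
$$1\le v(P\cap U)+v(O_h(u)).\tag{5.2}$$
It also gives $1\le v(P\cap U)+v(O)$, even when $P\cap U$ is empty. Up to transposition there are three cases.

**Case 1: rows have type II.** A low row contained in $U$ consists of pairs $f_1,g_1,\dots,f_r,g_r$, with $f_j\in L$ and $g_j\in R$. By splicing, each pair is the set of leaders of some low row. So (5.2) applies to each pair. By Lemma 4.5(ii), inequality (5.1) holds with $O'=O_h(u)$ for each of these items $u$.

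If $r=1$, the row is a bar and is removable. Hence $1\le v(f_1)+v(g_1)\le2e$.

If $r\ge3$, apply Lemma 4.5(i) to $f_2$ and $g_2$. They belong to different classes, and no item is both left of $f_2$ and right of $g_2$. So (5.1) gives $v(f_2)+v(g_2)\le e$. Then (5.2) gives $1\le e+v(O)\le2e$.

If $r=2$, no item is both right of $g_1$ and left of $f_2$. As before, $v(g_1)+v(f_2)\le e$. Also,
$$v(f_1)+v(g_2)\le v(O_h(f_1))+v(O_h(g_2))+e-v(O).$$
Add (5.2) for the two pairs, taking $u=g_1$ and $u=f_2$. The row is maximal, so each item of $O$ lies in at most three of the four sets $O_h(f_1)$, $O_h(g_1)$, $O_h(f_2)$, $O_h(g_2)$. We obtain $2\le2e+2v(O)\le4e$.

In the remaining cases the columns have type III. So no column-low item belongs to a core for a set containing $O$.

**Case 2: rows have type I and columns have type III.** Take an aligned low row bar $\{u,u'\}$, say contained in $B$, and a simple low column $Q$. By Lemma 4.1 they meet, say in $u$. Then $u$ is column-low and is the only item of $Q\cap B$. Every core meets every class, so (5.1) applies to $u$ with $O'=O$. Thus $v(u)\le e$.

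Every aligned row bar through $u'$ lies in $B$ and meets $Q$, so it contains $u$. No core for a set containing $O$ contains such a bar. By Lemma 4.5(ii), inequality (5.1) also applies to $u'$ with $O'=O$. The bar is removable, so $1\le v(u)+v(u')\le2e$.

**Case 3: rows and columns have type III.** Let $P$ be a simple low row and $Q$ a simple low column. Each has at most two items in $U$, and these lie in different classes. By Lemma 4.5(ii) and (5.1), each such item has weight at most $e$.

Suppose that some $u\in P\cap U$, of class $X$, is column-low. The transpose of Lemma 4.5(ii) gives $v(u)\le v(O_v(u))+e_X$. By (5.2),
$$1\le e+v(O_v(u))+e_X+v(O_h(u))\le2e.$$
The same argument applies if an item of $Q\cap U$ is row-low. So assume that neither happens.

Call $u\in P\cap U$ and $u'\in Q\cap U$ *opposite* if their classes are $BL$ and $TR$, or $BR$ and $TL$. We claim that $v(u)+v(u')\le e$ when they are not opposite. By symmetry we may assume that both lie in $B$. Let $W$ be the set of row-low items, so that $u\in W$ and $u'\notin W$. Define two sets.

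- $S'$ consists of the items of $B\cap U$ that are in $W$ but not in the class of $u$, together with those that are outside $W$ and not in the class of $u'$.
- $S''$ consists of $O$ and the items of the class of $u'$ outside $W\cup\{u'\}$.

A tight row with all leaders in $B$ has its first or last leader in $S'$. So $S'$ is removable by Lemmas 4.2 and 4.3. A core for $S''$ contains no row-low or column-low item, so it would miss the class of $u'$. Thus $S''$ is removable too. The sets $TL$, $TR$, $S'$, $S''$ and $\{u,u'\}$ are disjoint, which proves the claim.

Each item of $P\cap U$ is opposite to at most one item of $Q\cap U$, and conversely. These items can therefore be split into at most two groups, each a single item or a pair that is not opposite. Hence $v(P\cap U)+v(Q\cap U)\le2e$. Applying Lemma 4.4 to $P$ and to $Q$ gives
$$2\le2e+2v(O)\le4e.\qquad∎$$

## 6 Final Remarks

The dependence on $N$ enters only through the similarity classes of Section 3.1. They ensure that the space gained at one depth exceeds the rounding errors at later depths. Whether the same factor can be reached in polynomial time with a constant additive term remains open.

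We do not know whether $2/9$ is the best constant in Theorem 3.1. Replacing it by $1/5$ would give the factor $5/4$ with the same method.

## A Appendix

### A.1 Proof of Lemma 2.1

We use two properties of Next Fit Decreasing Height (NFDH) [9]. It packs items of total area $a$ into $O(a+1)$ bins. Given items with both sides at most $\mu$ and an $\eta\times\eta$ square, it either packs them all or leaves area at most $2\mu\eta$ empty. Write $\mathrm{Opt}=\mathrm{Opt}(I)$.

**Classification.** We use constants $\delta\gg\eta\gg\mu$, each small enough in terms of $\epsilon$ and the preceding ones. Consider $O(1/\epsilon)$ such triples with disjoint intervals $(\mu,\delta]$. For one of them, the items with a side in $(\mu,\delta]$ have total area at most $\epsilon\,\mathrm{Opt}$. Pack these items separately.

Each other item is *big* (both sides exceed $\delta$), *small* (both sides are at most $\mu$), or *skewed*. A skewed item has a *length* greater than $\delta$ and a *thickness* at most $\mu$. The total thickness is at most $\mathrm{Opt}/\delta$.

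Sort the skewed items by decreasing length. Divide them into $\lceil1/(\epsilon\delta)\rceil$ groups of equal total thickness, slicing items lengthwise where needed. Without rotations, do this separately for the two orientations. Raise each length to the maximum in its group. The first group has area at most $\epsilon\,\mathrm{Opt}$. Every other group fits, after slicing, in the places occupied by the preceding group.

**The instance $J$.** It consists of the big items and the following *tiles*.

- A group of total thickness $\tau$ contributes $\lceil\tau/\eta\rceil$ tiles, each of thickness $\eta$ and of the group's length and orientation.
- Small items of total area $a$ contribute $\lceil a/\eta^2\rceil$ squares of side $\eta$.

Given a packing of $J$, fill the tiles greedily with whole skewed items and the squares with NFDH. The items left over have area at most $2\mu/\eta$ times the total tile area, plus $O(1)$. We pack them with NFDH. This proves properties 1 and 3.

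**Bounding $\mathrm{Opt}(J)$.** Take an optimal packing of $I$, drop the separately packed items, and substitute the rounded slices as above. Fix one bin. Call a piece *long* if its width exceeds $\delta$. All other pieces have width at most $\mu$. The long pieces have $O_{\epsilon,\delta}(1)$ distinct widths.

Consider sequences of pieces, each to the left of the next and overlapping it in $y$-projection. The *rank* of a piece is the largest number of long pieces in such a sequence ending with it. Ranks are at most $1/\delta$. Start with $X_0=\{0\}$. In stage $r=0,1,\dots,\lfloor1/\delta\rfloor$, put $\xi_r=\epsilon\delta/|X_r|$ and do the following.

1. Delete each non-long piece of rank $r$ whose left side lies in $X_r+[0,\xi_r)$.
2. Shift the other non-long pieces of rank $r$ left by $\xi_r$.
3. Shift each long piece of rank $r+1$ left until its left side lies in $X_r\cup\xi_r\mathbb Z$. Add the new coordinates of its two vertical sides to $X_r$, obtaining $X_{r+1}$.

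No overlap arises. A piece moved in stage $r$ moves by at most $\xi_r$, and its left side passes no point of $X_r$. A piece to its left with overlapping $y$-projection has rank at most $r$. If that piece is long, its new right side is in $X_r$. Otherwise it was deleted or moved by at least $\xi_r$.

All the sets $X_r$ have size $O_{\epsilon,\delta}(1)$. For small $\mu$, the deleted area is at most $\sum_r|X_r|(\xi_r+\mu)=O(\epsilon)$. Now repeat the procedure along the other axis.

The coordinates obtained define a grid with $O_{\epsilon,\delta}(1)$ cells, and each big item is a union of cells. No cell meets both a horizontal and a vertical slice, since each would cross it completely. In each row of cells, cut the horizontal slices further into strips, and reorder the strips so that those with the same pattern of positions and groups are adjacent. The slices stay in cells met by horizontal slices, and they merge into $O_{\epsilon,\delta}(1)$ rectangles, each belonging to one group. Treat the vertical slices likewise.

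The rest of the bin splits into $O_{\epsilon,\delta}(1)$ rectangles, whose total area is at least that of the surviving small items. Cut all these rectangles into tiles. For small $\eta$, this loses area at most $\epsilon$ per bin.

The tiles of $J$ that are still missing have total area $O(\epsilon)\mathrm{Opt}+O(1)$. Packing them with NFDH proves property 2. ∎
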